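\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathcal{P}}

\title{A short proof of concentration in the Generalized Chinese Restaurant Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pereira, Oliveira and Ribeiro proved a finite-$n$ concentration theorem for the number of parts of size $k$ in the Generalized Chinese Restaurant Process. We give a short and elementary proof of their theorem. Up to a factor polynomial in $n$, the law of the part sizes is dominated by that of an i.i.d.\ sample, so the required bound comes from Chernoff's inequality for a binomial. One supermartingale then relates the number of parts to its limit. The argument also widens the range of concentration to $k=o((n^\alpha/\log n)^{1/(1+\alpha)})$, which is the range conjectured by those authors up to a logarithmic factor.
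\end{abstract}

\maketitle

\section{Introduction}

The Generalized Chinese Restaurant Process (GCRP) is Pitman's two-parameter model \cite{Pit95,Pit06} for a growing random partition $\sP_n$ of $\{1,\dots,n\}$. When its parameter $\alpha$ lies in $(0,1)$, the number of parts is asymptotic to a random multiple of $n^\alpha$. So is the number $N_n(k)$ of parts with exactly $k$ elements.

Pereira, Oliveira and Ribeiro \cite{POR} made the second statement quantitative. They showed that, with high probability,
\[
N_n(k)\approx c(\alpha,\theta)\,\frac{\Gamma(k-\alpha)}{\Gamma(k+1)}\,V_*\,n^\alpha
\]
for polynomially many values of $k$ at once, where the random variable $V_*$ does not depend on $k$. Their proof sets up a recursion and a martingale for every $k$, and tracks the accumulated error by induction on $k$.

Here we prove their theorem without following the evolution of $N_n(k)$ at all. The starting observation is that the error term in the theorem contains a $\log n$, so a polynomial loss in probability is harmless. At that price the part sizes can be treated as independent, and $N_n(k)$ becomes a binomial random variable.

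Section \ref{sec:model} defines the model. Section \ref{sec:results} states the results and discusses earlier work. Section \ref{sec:conc} records a form of Chernoff's bound, which is applied to the number of parts in Section \ref{sec:V} and to $N_n(k)$ in Section \ref{sec:N}. Section \ref{sec:proofs} combines the two estimates, and Section \ref{sec:final} has closing comments.

\medskip
\noindent{\bf Notation:} We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The letter $C$ denotes a positive constant that depends only on $\alpha$ and $\theta$ and may change from one occurrence to the next.

\section{The model}\label{sec:model}

\subsection{Definitions}
Throughout, $\alpha\in(0,1)$ and $\theta>-\alpha$. The process starts from $\sP_1=\{\{1\}\}$. Let $V_n$ be the number of parts of $\sP_n$, let $N_n(k)$ be the number of those with size $k$, and put $\F_n=\sigma(\sP_1,\dots,\sP_n)$. Given $\F_n$, the element $n+1$
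\begin{itemize}
\item joins a given part $B\in\sP_n$ with probability $(|B|-\alpha)/(n+\theta)$;
\item forms a new part with probability $(\alpha V_n+\theta)/(n+\theta)$.
\end{itemize}

\subsection{Normalizing factors}
Define
\[
\phi_n:=\prod_{j=1}^{n-1}\Big(1+\frac{\alpha}{j+\theta}\Big)
=\gamma\,\frac{\Gamma(n+\alpha+\theta)}{\Gamma(n+\theta)},
\qquad \gamma:=\frac{\Gamma(1+\theta)}{\Gamma(1+\alpha+\theta)},
\]
and
\[
p_k:=\frac{\alpha}{k!}\prod_{i=1}^{k-1}(i-\alpha)
=\frac{\alpha}{\Gamma(1-\alpha)}\,\frac{\Gamma(k-\alpha)}{\Gamma(k+1)}\qquad(k\in\N).
\]
The $p_k$ are positive and $\sum_kp_kz^k=1-(1-z)^\alpha$ for $|z|<1$. Hence they form a probability distribution on $\N$, known as the Sibuya distribution. The standard estimate $\Gamma(y+a)/\Gamma(y+a')=y^{a-a'}(1+O(1/y))$ as $y\to\infty$ \cite[6.1.47]{AS} gives
\begin{equation}\label{eq:gamma}
|\phi_n-\gamma n^\alpha|\le C,\qquad \frac{\Gamma(k-\alpha)}{\Gamma(k+1)}\ge\frac{1}{C\,k^{1+\alpha}}\qquad(n,k\in\N).
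\end{equation}

The limit $V_*:=\lim_n V_n/\phi_n$ exists almost surely, as we shall see in Section \ref{sec:V}. It is almost surely positive and has a density \cite[Theorem 3.8]{Pit06}. These last two facts are used only in Remark \ref{rem:kappa} and Corollary \ref{cor:range}.

\section{Results}\label{sec:results}

The following is the main theorem of \cite{POR} (Theorem 3.2 there). As in that paper,
\[
c(\alpha,\theta):=\frac{\alpha\,\Gamma(1+\theta)}{\Gamma(1-\alpha)\,\Gamma(1+\alpha+\theta)},
\qquad\text{so that}\qquad c(\alpha,\theta)\,\frac{\Gamma(k-\alpha)}{\Gamma(k+1)}=\gamma\,p_k.
\]

\begin{theorem}[Main; proven in Section \ref{sec:proofs}]\label{thm:main}
There is $C=C(\alpha,\theta)$ with the following property. Let $n\ge3$, $A\ge0$ and $\varepsilon\in(0,1/2)$ be such that
\[
\kappa:=\varepsilon\,n^{\alpha/(2\alpha+4)}/(\log n)^{1/(\alpha+2)}\ge1.
\]
With probability at least $1-e^{-A}$, every integer $1\le k\le\lceil\kappa\rceil$ satisfies
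\begin{equation}\label{eq:main}
\left|N_n(k)-c(\alpha,\theta)\frac{\Gamma(k-\alpha)}{\Gamma(k+1)}V_*n^\alpha\right|
\le C\,\frac{\Gamma(k-\alpha)}{\Gamma(k+1)}\,n^\alpha\,\varepsilon^{\alpha+2}\Big(1+\frac{A}{\log n}\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:kappa}
The condition $\kappa\ge1$ is not printed in \cite{POR}, but it is implicit there: the proof in that paper treats the sizes $k\le\kappa$, and there are none if $\kappa<1$. The condition cannot simply be dropped. Otherwise we could fix $n$, take $A=1$ and let $\varepsilon\downarrow0$, with $k=1$ always in the range. This would give $N_n(1)=\gamma p_1V_*n^\alpha$ with positive probability, which is impossible because $V_*$ has a density.
\end{remark}

We deduce Theorem \ref{thm:main} from a stronger bound, which covers all sizes. It is most simply stated for square roots.

\begin{theorem}[Proven in Section \ref{sec:proofs}]\label{thm:root}
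There is $C=C(\alpha,\theta)$ such that, for all $n\ge3$ and $A\ge0$, with probability at least $1-e^{-A}$,
\[
V_*\le C(A+\log n)\qquad\text{and}\qquad
\max_{k\in[n]}\left|\sqrt{N_n(k)}-\sqrt{p_k\phi_nV_*}\right|\le C\sqrt{A+\log n}.
\]
\end{theorem}

\begin{corollary}\label{cor:range}
If the positive integers $k_n$ satisfy $k_n=o\big((n^\alpha/\log n)^{1/(1+\alpha)}\big)$, then
\[
\max_{k\le k_n}\left|\frac{N_n(k)}{\gamma\,p_kV_*n^\alpha}-1\right|\to0\quad\text{almost surely.}
\]
\end{corollary}
\begin{proof}
Take $A=2\log n$. By the Borel--Cantelli lemma, the maximum in Theorem \ref{thm:root} is almost surely $O(\sqrt{\log n})$. By \eqref{eq:gamma} and $V_*>0$, we have $\min_{k\le k_n}p_k\phi_nV_*/\log n\to\infty$. Now divide by $\sqrt{p_k\phi_nV_*}$ and use $\phi_n\sim\gamma n^\alpha$.
\end{proof}

\subsection{Related work}
For fixed $k$, the almost sure limit of $N_n(k)/n^\alpha$ is due to Pitman \cite[Chapter 3]{Pit06}. Bercu and Favaro \cite{BF24,BF26} obtained Gaussian fluctuations by martingale methods. In \cite{BF25} they proved a large deviation inequality for $V_n$, paying a polynomial factor to pass from $\theta=0$ to general $\theta$. We know of no proof of Theorem \ref{thm:main} other than the original one.

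The final section of \cite{POR} conjectures that concentration persists for $k=o(n^{\alpha/(1+\alpha)})$ or a similar range. Corollary \ref{cor:range} confirms this up to a logarithmic factor. The exponent is optimal: Banderier, Kuba and Wallner \cite{BKW} showed that $N_n(k)$ has a mixed Poisson limit when $k\sim rn^{\alpha/(1+\alpha)}$ with $r>0$. Garza and Wang \cite{GW} proved functional limit theorems at and below that scale. The results of \cite{BKW,GW} are asymptotic and concern one sequence of sizes at a time.

Our ingredients are known, and what is new is their use for this theorem. Identity \eqref{eq:kolchin} is Pitman's sampling formula \cite{Pit95} in the form of Kolchin's representation by conditioned i.i.d.\ variables; see \cite[Chapter 1]{Pit06} and also \cite{DF,PZ}. Discarding a conditioning at polynomial cost is a standard device for balls and bins \cite[Chapter 5]{MU}. The martingale $Y_j$ of Section \ref{sec:V} appears in \cite{BF24}, and a version with drift appears in \cite{POR}. We exponentiate it as in the proof of Freedman's inequality \cite{Fre}, but with a time-dependent parameter. Binomial tail bounds on the square-root scale go back to Okamoto \cite{Oka}.

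\subsection{Proof outline}
We show that
\[
\sqrt{N_n(k)}\ \approx\ \sqrt{p_kV_n}\ \approx\ \sqrt{p_k\phi_nV_*},
\]
with an error $O(\sqrt{A+\log n})$ at each step. The first step depends only on the law of $\sP_n$ (Section \ref{sec:N}). The second depends only on the evolution of the number of parts after time $n$ (Section \ref{sec:V}). No lemma of \cite{POR} is used.

\section{Concentration inequalities}\label{sec:conc}

If $\xi$ is a Bernoulli variable with mean $\rho$, then
\begin{equation}\label{eq:bern}
\E\,e^{t\xi}=1+\rho(e^t-1)\le e^{(t+t^2)\rho}\qquad(|t|\le1).
\end{equation}
The next lemma turns bounds of this type into tail bounds.

\begin{lemma}\label{lem:chernoff}
Let $Z\ge0$ be a random variable and $\mu>0$ a number such that $\E\,e^{tZ}\le e^{(t+4t^2)\mu}$ for all $|t|\le1/8$. Then
\[
\Pp\big(|\sqrt Z-\sqrt\mu|\ge r\big)\le2e^{-r^2/16}\qquad(r>0).
\]
\end{lemma}
\begin{proof}
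Put $a=\sqrt\mu$. Take $z=a+r$ for the upper tail and $z=a-r$ for the lower tail, which is empty unless $z\ge0$. Let $t=\frac{z-a}{8(z+a)}\in[-\frac18,\frac18]$. Each tail event implies $tZ\ge tz^2$, so by Markov's inequality its probability is at most
\[
\exp\big(-t(z^2-a^2)+4t^2a^2\big)=\exp\Big(-\frac{r^2}8+\frac{r^2}{16}\,\frac{a^2}{(z+a)^2}\Big)\le e^{-r^2/16}.\qedhere
\]
\end{proof}

\section{Estimates on the number of parts}\label{sec:V}

Set $U_j:=V_j+\theta/\alpha>0$ and $Y_j:=U_j/\phi_j$. Given $\F_j$, the increment $\xi_j:=U_{j+1}-U_j$ is Bernoulli with mean
\[
\rho_j=\frac{\alpha U_j}{j+\theta}=(\phi_{j+1}-\phi_j)\,Y_j.
\]
Hence $Y_{j+1}=Y_j+(\xi_j-\rho_j)/\phi_{j+1}$. Thus $Y_j$ is a positive martingale, and it converges almost surely. Since $\phi_j\uparrow\infty$, its limit is $V_*=\lim_jV_j/\phi_j$.

\begin{lemma}\label{lem:V}
For all $n\in\N$ and $r>0$,
\[
\Pp\big(|\sqrt{\phi_nV_*}-\sqrt{U_n}|\ge r\big)\le2e^{-r^2/16}.
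\]
\end{lemma}
\begin{proof}
By \eqref{eq:bern}, for $|s|\le\phi_{j+1}$,
\begin{equation}\label{eq:step}
\log\E\big[e^{sY_{j+1}}\,\big|\,\F_j\big]\le sY_j+\frac{s^2\rho_j}{\phi_{j+1}^2}
\le\Big[s+s^2\Big(\frac1{\phi_j}-\frac1{\phi_{j+1}}\Big)\Big]Y_j.
\end{equation}
Fix $|t|\le1/8$. Put $\lambda=t\phi_n$ and $s_j=\lambda+4\lambda^2/\phi_j$ for $j\ge n$. Then $|s_j|\le2|\lambda|\le\phi_j$, and so
\[
s_{j+1}+s_{j+1}^2\Big(\frac1{\phi_j}-\frac1{\phi_{j+1}}\Big)
\le s_{j+1}+4\lambda^2\Big(\frac1{\phi_j}-\frac1{\phi_{j+1}}\Big)=s_j.
\]
By \eqref{eq:step} with $s=s_{j+1}$, the sequence $(e^{s_jY_j})_{j\ge n}$ is a supermartingale. It converges to $e^{\lambda V_*}$, so Fatou's lemma gives
\[
\E\big[e^{t\phi_nV_*}\,\big|\,\F_n\big]\le e^{s_nY_n}=e^{(t+4t^2)U_n}.
\]
Now apply Lemma \ref{lem:chernoff} conditionally on $\F_n$, with $Z=\phi_nV_*$ and $\mu=U_n$.
\end{proof}

\section{Bounds for the number of parts with size $k$}\label{sec:N}

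Let $b:=|\theta|/\alpha+2/(1-\alpha)$.

\begin{lemma}\label{lem:N}
For all $n,k\in\N$ and $r>0$,
\[
\Pp\big(|\sqrt{N_n(k)}-\sqrt{p_kV_n}|\ge r\big)\le\frac2\alpha\,n^{2b+1}e^{-r^2/16}.
\]
\end{lemma}
\begin{proof}
Consider a partition of $[n]$ with part sizes $k_1,\dots,k_v$. Multiplying the transition probabilities shows that $\sP_n$ equals this partition with probability
\[
\frac{\prod_{i=1}^{v-1}(i\alpha+\theta)}{\prod_{i=1}^{n-1}(i+\theta)}\ \prod_{\ell=1}^v\frac{k_\ell!\,p_{k_\ell}}{\alpha}.
\]
List the parts of $\sP_n$ in uniformly random order, and let $L$ be the resulting list of sizes. There are $n!/\prod_\ell k_\ell!$ ordered partitions with sizes $(k_1,\dots,k_v)$, and each occurs with $1/v!$ times the probability above. Therefore, whenever $k_1+\dots+k_v=n$,
\begin{equation}\label{eq:kolchin}
\Pp\big(L=(k_1,\dots,k_v)\big)=w_{n,v}\,p_{k_1}\cdots p_{k_v},\qquad
w_{n,v}:=\frac1\alpha\prod_{i=1}^{v-1}\frac{i+\theta/\alpha}{i+1}\ \prod_{i=1}^{n-1}\frac{i+1}{i+\theta}.
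\end{equation}
In each of the last two products, the $i$th factor is positive and at most $1+b/i\le(1+1/i)^b$. (For the second product, use $1-\theta<2$ and $i+\theta\ge(1-\alpha)i$.) Telescoping gives $w_{n,v}\le n^{2b}/\alpha$ for $v\le n$.

Now drop the constraint $k_1+\dots+k_v=n$. The weight $p_{k_1}\cdots p_{k_v}$ is the law of $v$ independent Sibuya variables, and the number $Z_v$ of these that equal $k$ is Binomial$(v,p_k)$. Consequently
\[
\Pp\big(V_n=v,\ |\sqrt{N_n(k)}-\sqrt{p_kv}|\ge r\big)
\le\frac{n^{2b}}\alpha\,\Pp\big(|\sqrt{Z_v}-\sqrt{p_kv}|\ge r\big)\le\frac2\alpha\,n^{2b}e^{-r^2/16},
\]
by \eqref{eq:bern} and Lemma \ref{lem:chernoff} with $\mu=p_kv$. Sum over $v\in[n]$.
\end{proof}

\section{Proofs of Theorems \ref{thm:root} and \ref{thm:main}}\label{sec:proofs}

In both proofs we write $x:=A+\log n\ge1$.

\begin{proof}[Proof of Theorem \ref{thm:root}]
Define $r>0$ by $6\alpha^{-1}n^{2b+2}e^{-r^2/16}=e^{-A}$, so that $r\le C\sqrt x$. Apply Lemma \ref{lem:V} at times $1$ and $n$, and Lemma \ref{lem:N} for every $k\in[n]$. The exceptional events have total probability at most $(4+2\alpha^{-1}n^{2b+2})e^{-r^2/16}\le e^{-A}$.

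Outside these events, $\sqrt{V_*}\le\sqrt{1+\theta/\alpha}+r\le C\sqrt x$, because $\phi_1=V_1=1$. Also $p_k\le1$ and $|\sqrt{V_n}-\sqrt{U_n}|\le\sqrt{|\theta|/\alpha}$, so the triangle inequality gives
\[
\big|\sqrt{N_n(k)}-\sqrt{p_k\phi_nV_*}\big|\le r+\sqrt{|\theta|/\alpha}+r\le C\sqrt x\qquad(k\in[n]).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Theorem \ref{thm:root}, and let $k\le\lceil\kappa\rceil\le n$. Put $m=p_k\phi_nV_*$ and $d=|\sqrt{N_n(k)}-\sqrt m|$. Then $m\le Cn^\alpha x$ and $d\le C\sqrt x$. By \eqref{eq:gamma}, the left side of \eqref{eq:main} is at most
\[
|N_n(k)-m|+|\phi_n-\gamma n^\alpha|\,V_*\le2d\sqrt m+d^2+Cx\le Cn^{\alpha/2}x.
\]
For the right side, note that $\varepsilon^{\alpha+2}=\kappa^{\alpha+2}n^{-\alpha/2}\log n$, and that $k\le2\kappa$ because $\kappa\ge1$. By \eqref{eq:gamma} again,
\[
\frac{\Gamma(k-\alpha)}{\Gamma(k+1)}\,n^\alpha\varepsilon^{\alpha+2}\Big(1+\frac A{\log n}\Big)
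=\frac{\Gamma(k-\alpha)}{\Gamma(k+1)}\,\kappa^{\alpha+2}\,n^{\alpha/2}x\ge\frac{n^{\alpha/2}x}{C}.
\]
These two bounds give \eqref{eq:main}.
\end{proof}

\section{Final remarks}\label{sec:final}

The comparison in Section \ref{sec:N} applies to any statistic of the part sizes, since it bounds their whole joint law by a polynomial multiple of a product measure. Its cost is the term $\log n$ in Theorem \ref{thm:root}. For a single fixed $k$ one would like to remove this term, and that would require keeping the constraint $k_1+\dots+k_v=n$ in \eqref{eq:kolchin}.

\end{document}
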